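\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Aging Bandits under Heavy Load: Exact Regret Asymptotics and the Value of Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which $M$ sources, each generating packets with probability $\lambda$ per slot, update a destination over channels of unknown reliability. Atay, Kadota, and Modiano showed that the Age-of-Information (AoI) regret of this network can be kept bounded by exploring only when all queues are empty. We ask how large the bound must be when the queues are rarely empty, and whether emptiness is the right signal for exploration. We determine the optimal regret, including its leading constant, when $M\to\infty$, when $\lambda\to1$, or both. With the optimal source policy and a channel policy that observes the emptiness bit, the best long-run regret is asymptotic to $\frac14M^2(M+1)^2\,\Gamma\log\frac1{1-\lambda}$, where $\Gamma$ is an explicit constant of the channels. If the channel policy also observes timestamps, the polynomial becomes $\frac1{12}M(M+1)^2(M+2)$, which is three times smaller in large networks. Exploring only in empty slots costs exponentially in $M^2$. We also find the optimal regret as a function of the horizon $T$: to first order, it is an explicit concave, piecewise linear function of $\log T$.
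\end{abstract}

\section{Introduction}\label{sec.Intro}

The Age-of-Information (AoI) of a source is the age of the newest packet that the destination has received from it. In the \emph{Aging Bandit} problem of Atay, Kadota, and Modiano \cite{AKM}, $M$ sources generate packets at random, and a scheduler picks one source and one of $N$ unreliable channels in every slot. The reliabilities must be learned, and the AoI accumulated in excess of a scheduler that knows them is the \emph{AoI regret}. The main result of \cite{AKM} is that one bit per slot, telling whether all queues are empty, lowers the regret over $T$ slots from $\Theta(\log T)$ to $O(1)$. In an empty slot, a dummy packet tests a channel for free.

Empty slots, however, can be very rare. At most one packet leaves per slot, so the network is empty only if its sources, in some order, have generated nothing for the last $1,2,\dots,M$ slots. With arrival probability $\lambda$, this has probability about $e^{-L}$, where
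\begin{equation}\label{eq.L}
L=K\Lambda,\qquad K=\frac{M(M+1)}2,\qquad \Lambda=\log\frac1{1-\lambda}.
\end{equation}
The effect is visible in the simulations of \cite{AKM}. With three sources, the regret rises from $1{,}068$ to $481{,}700$ when $\lambda$ goes from $0.1$ to $0.75$. We therefore ask: \emph{how large must the bounded regret be, and can a scheduler do better by recognizing slots that are only nearly free?}

The closest earlier work is the following. AoI regret was introduced for one source with always-fresh packets in \cite{Fatale}, which also proposes exploring when the age is small. Exploration in idle periods comes from queueing \cite{Stahlbuhk}, and bounded regret for a single source with energy costs is obtained in \cite{AbdElmagid}. For $M$ sources with always-fresh packets, Wang et al.\ \cite{Wang} show that a missed delivery costs at least $M+(M-1)+\dots+1$, and that the AoI regret is $M^2$ times the channel regret up to constant and logarithmic factors. In their model, serving the oldest source is optimal and no slot is free.

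For ordinary bandits with a free observation arriving with probability $q$ per round, Degenne, Garcelon, and Perchet \cite{Degenne} show that the optimal regret has order $\log(1/q)$, up to constants and iterated logarithms, while relying on free observations alone costs order $1/q$. Wu, Guo, and Liu \cite{Wu} multiply the regret of each round by an exogenous load and explore when it is low. These results suggest a logarithmic dependence on the frequency of empty slots, but they give no sharp constant, and they take the cost of exploring as given. In our problem that cost is an increment of the value function of a scheduling problem whose optimal policy is not known \cite{AKM,KM}, and its distribution depends on the scheduler.

Let $\Gamma$ be the Lai--Robbins constant of the channels divided by the best reliability, see \eqref{eq.Gamma}. Our results hold as $L\to\infty$ with $\lambda$ bounded away from zero. As in \cite{AKM}, the upper bounds are granted the optimal source policy, and the lower bounds allow any source policy. Our contributions are as follows:
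\begin{itemize}
\item we compute, up to lower-order terms and in every state, the value of one delivery under the optimal source policy, without identifying that policy;
\item we prove matching lower and upper bounds on the regret. For $T\ge e^L$, the optimum is asymptotic to
\begin{align*}
&\tfrac14M^2(M+1)^2\,\Gamma\Lambda &&\text{with the emptiness bit,}\\
&\tfrac1{12}M(M+1)^2(M+2)\,\Gamma\Lambda &&\text{with timestamps,}
\end{align*}
whereas the long-run regret of the algorithm of \cite{AKM} is at least $e^{(1-o(1))L}$;
\item we determine the regret at shorter horizons. With timestamps it is piecewise linear in $\log T$, and its slopes are $\Gamma$ times the sums of consecutive integers in $\{1,\dots,M\}$, in decreasing order.
\end{itemize}

Section~\ref{sec.Model} gives the model. Section~\ref{sec.Regret} evaluates a delivery and proves the lower bounds. Section~\ref{sec.Alg} gives the matching algorithm. Section~\ref{sec.Ex} evaluates the formulas, and Section~\ref{sec.Conc} concludes. Deferred proofs are in the appendices.

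\section{System Model}\label{sec.Model}

We use the model of \cite{AKM}. At the beginning of each slot $t\in\{1,\dots,T\}$, each of $M\ge1$ sources has an arrival with probability $\lambda\in(0,1)$, and it keeps only its newest packet. The scheduler then selects a source $m(t)$ and one of $N\ge2$ channels, $n(t)$. Channel $n$ is ON with probability $\mu_n\in(0,1)$. All arrivals and channel states are independent. The transmission succeeds, written $b(t)=1$, if the selected channel is ON. This outcome is observed afterwards, and the other channel states are not. A source with an empty queue sends a dummy packet.

The best channel $n^*$ is unique and has reliability $\mu^*$. With $\kl$ the Bernoulli relative entropy, put $\Delta_n=\mu^*-\mu_n$, $\kappa_n=\kl(\mu_n,\mu^*)$, and
\begin{equation}\label{eq.Gamma}
\Gamma=\frac1{\mu^*}\sum_{n\ne n^*}\frac{\Delta_n}{\kappa_n}.
\end{equation}

\subsection{Age of Information}

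The state of source $m$ is a pair $(\tau_m,\sigma_m)$ with $\tau_m\le\sigma_m$. These are the generation times of its newest delivered packet and of its newest generated packet, both initially $0$. After the arrivals of slot $t$ and before its transmission, define the \emph{age} $h_m(t)=t-\tau_m$ and the \emph{staleness} $z_m(t)=t-\sigma_m$. A successful transmission sets $\tau_m=\sigma_m$. The emptiness bit $E(t)$ equals $1$ if $z_m(t)=h_m(t)$ for all $m$, and $0$ otherwise. Write
\[
G_t(l)=\#\{m:h_m(t)\ge l\},\qquad H(t)=\sum_m h_m(t),
\]
so that $H(t)=\sum_{l\ge1}G_t(l)$. The objective is to minimize $\EE\sum_{t\le T}H(t)$.

\subsection{Learning Algorithm}

A learning algorithm $\pi$ consists of a causal source policy and a causal channel policy. Both may be randomized and may depend on $(M,\lambda,T)$. A \emph{one-bit} channel policy sees its past choices, their outcomes, and $E(1),\dots,E(t)$. This class contains both classes of channel policies in \cite{AKM}. A \emph{timestamp} channel policy also sees the current and past states of the sources. The regret $R^\pi(T)$ is the objective under $\pi$ minus its minimum over algorithms that know $\vec\mu=(\mu_1,\dots,\mu_N)$.

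Let $V_t(x)$ be the minimum of $\EE\sum_{s=t+1}^TH(s)$ when the state at the end of slot $t$ is $x$ and channel $n^*$ is always used. The function $V_t$ is symmetric in the sources. It is non-increasing in every timestamp, because a system with larger timestamps can copy the decisions of the other. If $x$ is the state just before the transmission in slot $t$, and $x^m$ is the state after a delivery from $m$, define
\[
S_m(t)=\mu^*\big[V_t(x)-V_t(x^m)\big],\qquad S(t)=\max_mS_m(t).
\]
We call $S(t)$ the \emph{stake} of the slot. It vanishes when $E(t)=1$. Copying decisions shows that
\begin{equation}\label{eq.trivial}
S_m(t)\ge\mu^*\big(h_m(t)-z_m(t)\big)\qquad(t<T).
\end{equation}
The \emph{optimal source policy} $\pi_a^*$ selects a maximizer of $S_m(t)$. It is the optimal policy for reliability $\mu^*$. Unlike \cite{AKM}, we do not assume that it stays optimal under other channel policies.

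\subsection{Heavy Load}

Fix $N$, $\vec\mu$, and $\lambda_0>0$. We consider any sequence of triples $(M,\lambda,T)$ with $\lambda\ge\lambda_0$ and $L\to\infty$, and all statements are for large $L$. The horizon is unrestricted. Positive constants $c,C$ depend only on $\vec\mu$, $\lambda_0$, and an accuracy parameter $\gamma$ when one has been fixed. Put
\[
\delta=\frac{\log L}{\Lambda},\qquad J=\lceil M\log^2L\rceil .
\]
By \eqref{eq.L},
\begin{equation}\label{eq.scales}
M\le C\sqrt L,\quad \frac1L\le\delta\le C\log L,\quad \frac\delta M\le\frac{C\log L}{\sqrt L}.
\end{equation}
Also $(1-\lambda)/\lambda\le1/\Lambda\le\delta$. For a nonnegative integer random variable $Z$, integrating the tail gives
\begin{equation}\label{eq.tail}
\PP(Z\ge k)\le L^{C}e^{-k\Lambda}\ \ \forall k\ge1\ \Longrightarrow\ \EE Z^2\le C'\delta^2 .
\end{equation}

\section{Regret Analysis}\label{sec.Regret}

We start with the usual decomposition of regret into Bellman gaps, as in \cite{BK}. It shows that the stake is the price of exploring.

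\begin{lemma}\label{l.identity}
Every algorithm satisfies
\begin{equation}\label{eq.identity}
R^\pi(T)\ge\frac1{\mu^*}\sum_{t=1}^T\EE\big[\Delta_{n(t)}S(t)\big],
\end{equation}
with equality if its source policy is $\pi_a^*$.
\end{lemma}
\begin{proof}
Let $x_t$ and $x_t^+$ be the states before and after the transmission in slot $t$. The Bellman equation and the dynamics under $\pi$ give, respectively,
\begin{align*}
\EE V_{t-1}(x_{t-1}^+)&=\EE[H(t)+V_t(x_t)-S(t)],\\
\EE V_t(x_t^+)&=\EE[V_t(x_t)-(\mu_{n(t)}/\mu^*)S_{m(t)}(t)].
\end{align*}
Subtracting and summing, the objective exceeds $V_0$ by $\sum_t\EE[S(t)-(\mu_{n(t)}/\mu^*)S_{m(t)}(t)]$. Each term is nonnegative, so $V_0$ is the benchmark, and both claims follow.
\end{proof}

To estimate the stake, define the observable quantities
\[
Y_m(t)=\sum_{l=z_m(t)+1}^{h_m(t)}G_t(l),\qquad \Phi(t)=\sum_{l\ge1}\binom{G_t(l)+1}2 .
\]
A delivery from $m$ lowers $G_t(l)$ by one for $z_m<l\le h_m$. The passage to the next slot then shifts $G$ and adds a first term equal to $M$. Hence
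\begin{equation}\label{eq.Phi}
\Phi(t+1)=\Phi(t)+K-b(t)Y_{m(t)}(t).
\end{equation}

\begin{proposition}[Value of a Delivery]\label{p.stake}
In every state,
\begin{equation}\label{eq.up}
S_m(t)\le Y_m(t)+C\delta\big(h_m(t)-z_m(t)+M\big).
\end{equation}
If $t\le T-J$, then also
\begin{equation}\label{eq.low}
S_m(t)\ge\sum_{l=z_m(t)+1}^{h_m(t)}\max\{\mu^*,G_t(l)-C\delta\}-C\delta M .
\end{equation}
\end{proposition}

\noindent\emph{Proof outline.} We couple two networks that differ in one source. One is controlled optimally and the other imitates it. The imitator uses fresh arrivals to pass the discrepancy from one source to another. In this way the unit of discrepancy at age level $l$ can be made to last for about $G_t(l)$ deliveries, whatever the optimal policy does. The complete proof is in Appendix~\ref{a.stake}.

\smallskip
Next we show that small stakes are rare. For $0\le i\le j\le M$ let
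\[
W(i,j)=\sum_{l=i+1}^j(M-l+1).
\]
Let $w_1\ge\dots\ge w_K$ list the $K$ numbers $W(i,j)$ with $i<j$, so that $w_1=K$. Define $w(y)=w_{\lceil y/\Lambda\rceil}$ for $0<y\le L$, and $w(y)=0$ for $y>L$. The two regret curves of this paper are
\begin{align*}
F_{\rm bit}(T)&=K\min\{\log T,L\},\\
F_{\rm ts}(T)&=\int_0^{\log T}w(y)\,dy .
\end{align*}

Let $t\ge M$ and $l\le M$. A source of age less than $l$ was served in one of the last $l-1$ slots. Thus the $j$-th smallest age is at least $j$, or equivalently
\begin{equation}\label{eq.G}
G_t(l)\ge M-l+1\qquad(1\le l\le M\le t).
\end{equation}
For $t\ge M$, the variable $U(t)=\sum_m\min\{z_m(t),M\}$ depends only on the arrivals in slots $t-M+1,\dots,t$. A union bound over vectors in $\{0,\dots,M\}^M$ with sum $s$ gives
\begin{equation}\label{eq.U}
\PP(U(t)\ge s)\le(M+1)^Me^{-s\Lambda}=e^{-s\Lambda+o(L)} .
\end{equation}

\begin{lemma}\label{l.rare}
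Let $t\ge M$. If $E(t)=1$, then $U(t)\ge K$. If $t\le T-J$ and $U(t)<s\le K$, then $S(t)\ge w_s-C\delta M$.
\end{lemma}
\begin{proof}
Label the sources by increasing age. In an empty system $z_j=h_j\ge j$, which gives the first claim. For the second, at most $U(t)<s$ of the pairs $i<j$ have $i<z_j$. So one of the $s$ largest $W(i,j)$ has $z_j\le i<j\le h_j$. Keep only the terms $i<l\le j$ in \eqref{eq.low} for source $j$, and use \eqref{eq.G}.
\end{proof}

Algorithm~2 of \cite{AKM} starts with all estimates equal to zero. In empty slots it tests a uniformly random channel and updates its estimate. In other slots it uses the empirically best channel and updates nothing.

\begin{proposition}\label{p.AKM}
For $T$ large enough in terms of $(M,\lambda)$, that algorithm has regret at least $e^{(1-o(1))L}$.
\end{proposition}
\begin{proof}
Any $M$ consecutive successes without arrivals drain the queues, so the first empty slot $t_1$ satisfies $\PP(t_1\le T/2)\ge1/2$ for large $T$. With probability at least $c\lambda^M$, a suboptimal channel is tested successfully in slot $t_1$ and all sources have arrivals in slot $t_1+1$. That channel is then used until the next empty slot, which comes after $t_1+M$. By Lemma~\ref{l.rare} and \eqref{eq.U}, each later slot is empty with conditional probability at most $q=e^{-L+o(L)}$. So with conditional probability at least $1/2$, the wait lasts $\lfloor1/(2q)\rfloor$ slots. By \eqref{eq.trivial} and \eqref{eq.identity}, each of them costs at least $\min_{n\ne n^*}\Delta_n$. Finally, $\lambda^M=e^{-o(L)}$.
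\end{proof}

A lower bound must exclude algorithms that guess the best channel. The following definition plays the role of $\alpha$-consistency in \cite{AKM}.

\begin{definition}[Consistency]
An algorithm, specified for each triple $(M,\lambda,T)$ of the sequence, is \emph{consistent} if for every $\vec\mu$ the expected number of slots $t\le\min\{T,e^L\}$ with $E(t)=0$ and $n(t)\ne n^*$ is at most $e^{o(L)}$.
\end{definition}

The source policy is held fixed while $\vec\mu$ varies. It may be tuned to one reliability, but the channel policy must find the best channel even if this tuning is wrong. By \eqref{eq.trivial} and \eqref{eq.identity}, any algorithm whose regret is $e^{o(L)}$ for every $\vec\mu$ is consistent.

\begin{theorem}[Lower Bound]\label{t.lower}
Every consistent algorithm satisfies
\[
R^\pi(T)\ge\Gamma F_{\rm ts}(T)-o(KL).
\]
If its channel policy is one-bit, then
\[
R^\pi(T)\ge\Gamma F_{\rm bit}(T)-o(KL).
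\]
\end{theorem}
\begin{proof}
Fix a small $\gamma>0$ and $n\ne n^*$. Let $v_k=k\gamma L$ and $t_k=\lfloor e^{v_k}\rfloor$. Let $\bar k$ be the largest $k\ge1$ with $v_k\le\min\{\log T,L\}-2\gamma L$. If there is none, both curves are at most $3\gamma KL$ and $R^\pi\ge0$ suffices. Otherwise $t_{\bar k}\le T-J$. Let $T_n(t)$ count the uses of channel $n$ up to slot $t$, and put
\[
u_k=(1-\gamma)v_k/\kappa_n,\qquad Q_n=\sum_t\one\{n(t)=n\}S(t).
\]

\emph{Step 1: exploration cannot be postponed.} We claim that $A=\{T_n(t_k)<u_k\}$ has probability $o(1)$ for each $k\le\bar k$. This is the argument of Lai and Robbins \cite{LR}, applied before the horizon as in \cite{Degenne}. Replace $\mu_n$ by $\mu_n'\in(\mu^*,1)$ with $\kl(\mu_n,\mu_n')\le(1+\gamma)\kappa_n$, and call the new law $\PP'$. By Lemma~\ref{l.rare} and \eqref{eq.U}, the expected number of empty slots up to $t_k$ is at most $M+o(1)$. Consistency and Markov's inequality therefore give $\PP'(A)\le e^{-v_k+o(L)}$.

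Under $\PP$, by the strong law of large numbers, the log-likelihood ratios of the first $j$ samples of channel $n$ are at most $(1-\gamma^2/2)v_k$ for all $j\le u_k$, with probability $1-o(1)$. Hence
\[
\PP(A)\le o(1)+e^{(1-\gamma^2/2)v_k}\PP'(A)=o(1).
\]

\emph{Step 2: timestamp policies.} Apply \eqref{eq.U} and Lemma~\ref{l.rare} with $s=\lceil v_{k+1}/\Lambda\rceil$. With probability $1-o(1)$, for all $k\le\bar k$ and $M\le t\le t_k$,
\[
S(t)\ge c_k:=\big(w(v_{k+1})-C\delta M\big)^+ .
\]
Set $c_{\bar k+1}=0$. By Step 1 and summation by parts, with probability $1-o(1)$,
\begin{align*}
Q_n&\ge\sum_{k\le\bar k}(c_k-c_{k+1})(u_k-M)\\
&\ge\frac{1-\gamma}{\kappa_n}\,\gamma L\sum_{k\le\bar k}c_k-MK .
\end{align*}
As $w$ is non-increasing and at most $K$, we have $\gamma L\sum_kc_k\ge F_{\rm ts}(T)-3\gamma KL-o(KL)$.

\emph{Step 3: one-bit policies.} Run a copy of the channel policy with the same channel states and randomization. Feed it the true bits for $t<M$ and the bit $0$ afterwards. Its choices are independent of the arrivals from slot $M$ on. With probability $1-o(1)$, they agree with the true choices up to $t_{\bar k}$. Let $\mathcal T$ be the set of the first $\lfloor u_{\bar k}\rfloor-2M$ slots in $[2M,t_{\bar k}]$ in which the copy selects $n$, or all such slots if there are fewer. By Step 1, $\mathcal T$ has full size with probability $1-o(1)$.

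Put $Z(t)=\min\{M,\max_mz_m(t)\}$. Applying \eqref{eq.low} and \eqref{eq.G} to the oldest source gives $S(t)\ge K-MZ(t)-C\delta M$. For $t\ge2M$, $Z(t)$ is independent of $\mathcal T$, and $\EE Z(t)\le C\delta$ by \eqref{eq.tail}. Therefore
\begin{align*}
\EE Q_n&\ge(1-o(1))u_{\bar k}K-C\delta Mu_{\bar k}\\
&\ge\frac{1-\gamma}{\kappa_n}\big(F_{\rm bit}(T)-3\gamma KL\big)-o(KL).
\end{align*}

In both cases, use $R^\pi(T)\ge\sum_n\Delta_n\EE Q_n/\mu^*$ and let $\gamma\to0$.
\end{proof}

\section{Asymptotically Optimal Learning Algorithm}\label{sec.Alg}

The lower bound suggests a design. Each doubling of time calls for a few more samples of each suboptimal channel. They should be taken in the cheapest kind of slot that is likely to appear during that doubling.

\emph{Epoch} $p$ consists of slots $2^p,\dots,2^{p+1}-1$. Set
\begin{align*}
p_0&=\lceil L^{0.9}\rceil, & y_p&=p\log2-L^{0.89},\\
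\varepsilon&=L^{-1/8}, & \beta_p&=p\log2+4\log p .
\end{align*}
A slot $t\le T-J$ of epoch $p\ge p_0$ is declared \emph{cheap} as follows. If $y_p>L$, it is cheap when $E(t)=1$. If $y_p\le L$, there are two versions:
\begin{itemize}
\item \emph{one-bit version}: the slot is cheap when the previous $J$ transmissions all succeeded;
\item \emph{timestamp version}: the slot is cheap when $\max_mh_m(t)\le M$ and $\max_mY_m(t)\le w(y_p)+\varepsilon K$.
\end{itemize}

Let $T_n$ and $\hat\mu_n$ be the current sample count and empirical mean of channel $n$, over all its transmissions. Epoch $p$ has an \emph{incumbent} channel $\nu_p$, whose empirical mean at the start of the epoch is $r_p$. A channel $n\ne\nu_p$ is \emph{pending} if
\[
T_n<p^2\quad\text{and}\quad T_n\kl^+(\hat\mu_n,r_p)<\beta_p ,
\]
where $\kl^+(a,r)=\kl(a,r)$ for $a<r$ and is $0$ otherwise. This test is a variant of the minimum empirical divergence rule of \cite{HT}. The new element of Algorithm~\ref{alg} is the timing of its probes.

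\begin{algorithm}[t]
\SetAlgoLined
Use each channel $\lceil L^{0.95}\rceil$ times\;
Let $\nu_{p_0}$ be the empirically best channel, and use it through slot $2^{p_0}-1$\;
\For{$p=p_0,p_0+1,\dots$}{
 \For{each slot $t$ of epoch $p$}{
  \eIf{some channel is pending, and $t$ is cheap or among the last $Np^2$ slots of the epoch}{
   use a pending channel (a \emph{probe})\;
  }{
   use $\nu_p$\;
  }
 }
 Let $\nu_{p+1}$ maximize $\hat\mu_n$ among channels with $T_n\ge p^2$\;
}
\caption{Channel policy (stopped at slot $T$)}\label{alg}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{t.upper}
Both versions of Algorithm~\ref{alg} are consistent with any source policy. With the source policy $\pi_a^*$,
\[
R^\pi(T)\le\Gamma F(T)+o(KL),
\]
where $F=F_{\rm bit}$ for the one-bit version and $F=F_{\rm ts}$ for the timestamp version.
\end{theorem}
\begin{proof}
We use four lemmas, proved in Appendices~\ref{a.learn}--\ref{a.supply}. The first bounds the amount of exploration.

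\begin{lemma}\label{l.learn}
For each $\gamma>0$ there is $\eta>0$ such that the following holds under any source policy. Call epoch $p$ \emph{good} if $\nu_p=n^*$ and $r_p\ge\mu^*-\eta$. Epoch $p$ fails to be good with probability at most $C2^{-p}p^{-2}$. The expected number of probes of $n\ne n^*$ in the good epochs up to $p$ is at most $(1+\gamma)(p\log2)/\kappa_n$.
\end{lemma}

It follows that the expected number of suboptimal choices up to slot $\min\{T,e^L\}$ is $O(L)$, which proves consistency. From now on the source policy is $\pi_a^*$. The second lemma bounds the cost of unlikely events.

\begin{lemma}\label{l.budget}
Suppose that each event $B_t$ is determined before the outcome of slot $t$ and is contained in an event $B$. Then $\EE\sum_{t\le u}S(t)\one_{B_t}\le CKu\,\PP(B)$ for all $u\le T$.
\end{lemma}

The last two lemmas show that cheap slots have the intended stake and occur often enough.

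\begin{lemma}\label{l.run}
In the one-bit version, condition on all channel states, and let $t$ be a cheap slot of an epoch with $y_p\le L$. The conditional mean of $S(t)$ is at most $(1+o(1))K$, uniformly in $t$ and in the channel states.
\end{lemma}

\begin{lemma}\label{l.supply}
Let $y>0$, and consider a block of $J+M+1$ slots ending in slot $t\le T-J$. Given any history before the block, the following holds with probability at least $\exp(-\min\{y,L\}-CL^{7/8})$. The first $J+M$ transmissions succeed, the ages in slot $t$ are $1,\dots,M$, and $\max_mY_m(t)\le w(y)+\varepsilon K$. If $y>L$, then moreover $E(t)=1$.
\end{lemma}

Fix $\gamma>0$. We bound the right side of \eqref{eq.identity} in three parts.

\emph{Initialization and bad epochs.} By Lemma~\ref{l.budget}, the initial samples cost $O(KL^{0.95})$. By Lemmas~\ref{l.learn} and \ref{l.budget}, the rest of the initialization and the epochs that are not good cost at most $CK\sum_pp^{-2}=O(K)$.

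\emph{Probes in slots that are not cheap.} An epoch has fewer than $Np^2$ probes. If such a probe occurs in epoch $p$, then the first half of the epoch ended before $T-J$ and contained fewer than $Np^2$ cheap slots. Cut this half into blocks of length $J+M+1$ and apply Lemma~\ref{l.supply} with $y=y_p$. The number of cheap slots stochastically dominates a binomial variable with mean at least
\[
\exp\big(\max\{L^{0.89},\,p\log2-L\}-CL^{7/8}\big)\ge e^{cp^{0.89}}\ge p^3 .
\]
So the event has probability at most $e^{-p^3/8}$. By Lemma~\ref{l.budget}, these probes cost $O(K)$ in total.

\emph{Probes in cheap slots of good epochs.} If $y_p>L$, their stake is zero. If $y_p\le L$, the timestamp version has $S(t)\le c_p:=w(y_p)+o(K)$ by \eqref{eq.up}. In the one-bit version, the probes up to these epochs are determined by the channel states, so Lemma~\ref{l.run} lets us charge $c_p:=K+o(K)$ to each. The $o(K)$ terms do not depend on $p$. Put $c_p=0$ if $y_p>L$ or $2^p>T$. The sequence $c_p$ is non-increasing and has $O(L)$ nonzero terms. By Lemma~\ref{l.learn} and summation by parts, the expected total stake of these probes of channel $n$ is at most
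\[
\frac{(1+\gamma)\log2}{\kappa_n}\Big(p_0c_{p_0}+\sum_{p>p_0}c_p\Big)\le\frac{1+\gamma}{\kappa_n}F(T)+o(KL).
\]
Multiply by $\Delta_n/\mu^*$, sum over $n$, and let $\gamma\to0$.
\end{proof}

\begin{corollary}\label{c.main}
For $T\ge e^L$, the optimal regret of consistent algorithms is asymptotic to $\frac14M^2(M+1)^2\,\Gamma\Lambda$ with one-bit channel policies, and to $\frac1{12}M(M+1)^2(M+2)\,\Gamma\Lambda$ with timestamp channel policies. The ratio of these expressions is $3M/(M+2)$.
\end{corollary}
\begin{proof}
Here $F_{\rm bit}=K^2\Lambda=KL$ and $F_{\rm ts}=\Lambda\sum_sw_s$. The index $l$ occurs in $l(M-l+1)$ of the sums $W(i,j)$, so
\[
\sum_sw_s=\sum_{l=1}^Ml(M-l+1)^2=\frac{M(M+1)^2(M+2)}{12}.
\]
This is at least $K^2/3$, so the error terms in Theorems~\ref{t.lower} and \ref{t.upper} are of lower order.
\end{proof}

\section{Examples}\label{sec.Ex}

Table~\ref{tab} lists the coefficients in Corollary~\ref{c.main}. They are values of the formulas, not simulation results.

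\begin{table}[h]
\caption{Optimal long-run regret in units of $\Gamma\Lambda$}\label{tab}
\centering
\begin{tabular}{l|ccccc}
$M$ & 1 & 2 & 3 & 10 & large\\\hline
Emptiness bit & 1 & 9 & 36 & 3025 & $M^4/4$\\
Timestamps & 1 & 6 & 20 & 1210 & $M^4/12$
\end{tabular}
\end{table}

Take $M=3$, the size simulated in \cite{AKM}, and let $\lambda\to1$. With the emptiness bit, the regret grows with slope $6\Gamma$ in $\log T$ until $T=(1-\lambda)^{-6}$ and is flat afterwards. The one-bit version does not read $E(t)$ before that time, so until then the bit has no first-order value. With timestamps, the slope changes at $T=(1-\lambda)^{-s}$ for $s=1,\dots,6$, running through $\Gamma$ times $6,5,3,3,2,1,0$. The gain comes from increasingly rare slots in which the old sources hold only stale packets, so that a failed transmission loses little.

\section{Conclusion}\label{sec.Conc}

We determined the size of the bounded AoI regret of Aging Bandits under heavy load. It grows as $M^4\log\frac1{1-\lambda}$, and in large networks timestamps reduce it to one third of what the emptiness bit allows. The results are first-order asymptotics, and Algorithm~\ref{alg} is not tuned for small $L$. They measure the cost of learning the channel when the optimal source policy is available. They do not cover arrival rates that vanish as $M$ grows, or sources with unequal rates or weights, for which the exchange of sources in Proposition~\ref{p.stake} is no longer possible.

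\appendices

\section{Proof of Proposition~\ref{p.stake}}\label{a.stake}

Both bounds compare two networks that start at the end of slot $t$ and share the states of channel $n^*$. The \emph{leader} follows $\pi_a^*$, continued by any fixed rule after $T$. The \emph{follower} imitates it. At all times, $M-1$ sources of the leader are \emph{paired} with sources of the follower that have the same state and receive the same arrivals. The remaining source of each network is its \emph{spare}. The spares have delivered timestamps $\tau_\ell$ (leader) and $\tau_f$ (follower), so the follower's cost in a slot exceeds the leader's by $\tau_\ell-\tau_f$.

The pairing may change between slots. It depends only on the past, so each network sees arrivals with the correct law. We may also \emph{degrade} the follower by lowering timestamps. Since $V$ is monotone, the follower's accumulated cost plus the value of its current state is a submartingale. For the leader it is a martingale. A \emph{silent run} is a run of slots without arrivals in one arrival stream.

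\subsection{Upper Bound}

Let $x$ and $x'$ agree except in one source, which has state $(\tau,\tau)$ in $x$ and $(\sigma,\sigma)$ in $x'$, where $\tau\le\sigma\le t$. Let $g(\theta)-1$ be the number of other sources with $\tau_m\le\theta$. We prove
\begin{equation}\label{eq.general}
\mu^*[V_t(x)-V_t(x')]\le\sum_{\theta=\tau}^{\sigma-1}\big(g(\theta)+C\delta\big)+C\delta M .
\end{equation}
This implies \eqref{eq.up} by monotonicity, since $g(\theta)=G_t(t-\theta)$.

\emph{The coupling.} The leader starts from $x'$ and the follower from $x$. Let $t+\rho$ be the first slot by which every source of the leader has had a new arrival. The spares share their arrivals through slot $t+\rho$. Afterwards the follower's spare receives an independent stream.

The follower selects the source corresponding to the leader's choice, spare for spare, with one exception. Suppose that in a slot $s\ge t+\rho$ the follower's spare has an arrival, and the leader selects a paired source $m$ with $\tau_m>\tau_f$. Then the follower selects its spare. On success, this source has state $(s,s)$. We degrade it to $(\sigma_m,\sigma_m)$ and pair it with the leader's $m$. The follower's unserved copy of $m$ becomes its spare.

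Thus $\tau_f$ never decreases. As soon as both timestamps of the follower's spare are at least those of the leader's spare, the follower simply copies the leader forever. Let $t+\zeta$ be the slot in which this happens. With timestamps read at the beginning of each slot,
\begin{equation}\label{eq.coupled}
V_t(x)-V_t(x')\le\EE\sum_{s=t+1}^{t+\zeta}\big(\tau_\ell(s)-\tau_f(s)\big)^+ .
\end{equation}

\emph{Duration.} Divide the time after $t+\rho$ into rounds. A round waits for a new arrival at every source of the leader, then for $M$ successes, then for one more slot. In a round, the leader either serves its spare, or serves some paired source twice among these $M$ successes. Hence, before the last slot of the round, there is a successful slot in which it selects its spare or a paired source with $\tau_m\ge\tau_\ell$.

The first such slot is determined by the leader's trajectory. With probability $\lambda$ the follower's spare has an arrival in it, and then $\tau_f\ge\tau_\ell$ afterwards. With probability $\lambda^2$ both spares have an arrival in the next slot, and copying begins. So each round ends the coupling with conditional probability at least $\lambda_0^3$. Since $\rho$ and the length of a round have second moment $O(M^2)$, we get $\EE\zeta^2\le CM^2$.

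\emph{Size of the discrepancy.} Let $Z$ be the longest silent run that starts in $(t,t+\zeta]$ in one of the $M+1$ streams. Then $\PP(Z\ge k)\le(M+1)\EE[\zeta]e^{-k\Lambda}$, so $\EE Z^2\le C\delta^2$ by \eqref{eq.tail}. We claim that through slot $t+\zeta$,
\begin{equation}\label{eq.disc}
\tau_\ell-\tau_f\le(\sigma-\tau_f)^++2Z .
\end{equation}
This is clear while $\tau_\ell=\sigma$. Whenever $\tau_\ell$ increases, the follower serves its spare too. Through slot $t+\rho$, the two spares then deliver the same packet. Later, the follower's packet has staleness at most $2Z$. Indeed, at the last arrival in its stream the spare either received a fresh packet or was exchanged for a source of staleness at most $Z$, and at most $Z$ slots have passed since. This proves \eqref{eq.disc}. By Cauchy--Schwarz, the term $2Z$ contributes at most $C\delta M$ to \eqref{eq.coupled}.

\emph{The main term.} The quantity $(\sigma-\tau_f)^+$ counts the levels $\theta\in[\tau,\sigma)$ with $\tau_f\le\theta$. Call these levels open, and fix one. From slot $t+\rho$ on, all packets of the leader are newer than $t$. So at most $g(\theta)-1$ further successes serve a paired source with $\tau_m\le\theta$. Any other success closes the level if the follower's spare has an arrival in that slot. This is certain in slot $t+\rho$ if $\rho=1$, and it has probability $\lambda$, independently of the leader, in each later slot. By Wald's identity, the expected number of slots that begin with the level open is at most
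\[
\EE[\rho-1]+\frac{g(\theta)-1+1/\lambda+\PP(\rho>1)}{\mu^*}.
\]
Since $\PP(\rho-1\ge k)\le Me^{-k\Lambda}$, \eqref{eq.tail} bounds this by $(g(\theta)+C\delta)/\mu^*$. This proves \eqref{eq.general}.

\subsection{Lower Bound}

Let the source in \eqref{eq.low} have state $(\tau,\sigma)$. We may assume $\tau<\sigma$. Define $g$ as above. The leader starts with spare $(\tau,\sigma)$ and the follower with spare $(\sigma,\sigma)$. The spares now always share their arrivals.

\emph{The coupling.} If the leader selects a paired source, the follower copies it. Suppose that the leader selects its spare in slot $s$. The follower then looks for paired sources that have an arrival in slot $s$ and satisfy $\tau_m<\sigma$. If there are any, it selects the oldest one, $m$, and on success we make one of two exchanges.
\begin{itemize}
\item If this is the first exchange and the spares have had no arrival since $t$, both spares now have state $(\sigma,\sigma)$. We pair them, and the two copies of $m$ become the spares.
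\item Otherwise, we degrade the follower's $m$ to the state of the leader's served spare and pair these two. The leader's $m$ becomes its spare.
\end{itemize}
If there is no such $m$, the follower selects its spare, and on success we stop. In any case, we stop at the first arrival to the spares after the $M$-th success. The expected duration is $O(M)$, and $\tau_\ell<\sigma\le\tau_f$ until the stop.

\emph{The terminal states.} At a stop of the second kind, the follower's timestamps are at least the leader's. At a stop of the first kind with no earlier exchange, the two networks coincide. After an exchange, the follower's spare always has a packet generated after $t$. Its staleness is at most the longest silent run $Z$ of the spares' stream that starts during the coupling, and $\EE Z\le C\delta$ by \eqref{eq.tail}. At a stop of the first kind, the follower's spare is therefore behind by at most $Z$. By \eqref{eq.general}, the follower's terminal value exceeds the leader's by at most $CM(Z+\delta)$.

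For $\theta\in[\tau,\sigma)$, let $D_\theta\ge1$ be the number of consecutive slots, from $t+1$ on, that begin with the coupling running and $\tau_\ell\le\theta$. In each of them the follower gains one unit for the level $\theta$. Since $T-t\ge J$,
\begin{equation}\label{eq.levels}
\frac{S_m(t)}{\mu^*}\ge\sum_{\theta=\tau}^{\sigma-1}\EE\min\{D_\theta,J\}-C\delta M .
\end{equation}

\emph{The main term.} Before the $k$-th success, at least $g(\theta)-k$ paired sources have $\tau_m\le\theta$. The level can be lost at that success only if none of them has an arrival in that slot. Given the channel states, and for $k\le g(\theta)$, the level is therefore lost before the $k$-th success with probability at most $e^{-(g(\theta)-k+1)\Lambda}/\lambda$. Let $t+X$ be the slot of the $M$-th success. The times between successes have mean $1/\mu^*$, so
\[
\EE\min\{D_\theta,X\}\ge\frac1{\mu^*}\sum_{j=1}^{g(\theta)}\Big(1-\frac{e^{-j\Lambda}}\lambda\Big)\ge\frac{g(\theta)-C\delta}{\mu^*}.
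\]
Also $\EE(X-J)^+\le CMe^{-c\log^2L}\le\delta$. Thus each term of the sum in \eqref{eq.levels} is at least $\max\{1,(g(\theta)-C\delta)/\mu^*\}$, which proves \eqref{eq.low}. \qed

\section{Proofs of Lemmas~\ref{l.learn} and \ref{l.budget}}\label{a.learn}

\begin{proof}[Proof of Lemma~\ref{l.learn}]
Choose $\eta<\min_{n\ne n^*}\Delta_n/3$ such that $\kl(\mu_n+\eta,\mu^*-\eta)\ge\kappa_n/(1+\gamma/2)$ for all $n\ne n^*$. Let $\hat\mu_{n,k}$ be the mean of the first $k$ samples of channel $n$. Let $A_p$ be the event that $|\hat\mu_{n,k}-\mu_n|\le\eta$ for all $n$ and all $k\ge(p-1)^2$. By Hoeffding's inequality, $\PP(A_p^c)\le Ce^{-cp^2}$.

The incumbent of epoch $p$ starts with at least $(p-1)^2$ samples and ends with at least $p^2$. No channel is pending at the end of the epoch, because its last $Np^2$ slots are available for probes. On $A_p$, if $n^*$ ends the epoch with at least $p^2$ samples, then $\nu_{p+1}=n^*$. If it ends with $k<p^2$ samples, then it was not the incumbent, so $r_p\le\mu^*$, and hence $k\kl^+(\hat\mu_{n^*,k},\mu^*)\ge\beta_p$. For each $k$, the Chernoff bound gives this probability at most $e^{-\beta_p}$. Therefore
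\[
\PP(\nu_{p+1}\ne n^*)\le Ce^{-cp^2}+p^2e^{-\beta_p}\le C2^{-p}p^{-2}.
\]
Also $\PP(\nu_{p_0}\ne n^*)\le Ce^{-cL^{0.95}}\le2^{-p_0}p_0^{-2}$. Epoch $p$ is good on $A_p\cap\{\nu_p=n^*\}$, which proves the first claim.

A probe of $n$ with $T_n=k$, in a good epoch up to $p$, requires either $\hat\mu_{n,k}>\mu_n+\eta$ or $k<(1+\gamma/2)\beta_p/\kappa_n$. Each $k$ occurs at most once, and the expected number of $k$ of the first kind is $O(1)$. Since $p\ge p_0\to\infty$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.budget}]
By \eqref{eq.Phi} and $\Phi\ge K=\Phi(1)$, we have $\sum_{t\le u}b(t)Y_{m(t)}(t)\le Ku$. The total increase of the delivered timestamps is $\sum_{t\le u}b(t)(h_{m(t)}-z_{m(t)})\le Mu$. Under $\pi_a^*$, \eqref{eq.up} then gives $\sum_{t\le u}b(t)S(t)\le CKu$ on every sample path. Finally, $\EE[S(t)\one_{B_t}]\le\EE[b(t)S(t)\one_B]/\min_n\mu_n$.
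\end{proof}

\section{Proof of Lemma~\ref{l.run}}\label{a.run}

We first show that $\pi_a^*$ neglects no source for long.

\begin{lemma}\label{l.age}
Suppose that slots $s-M,\dots,s$ are successful, that $s\le T-J$, and that every staleness in these slots is at most $Z$. Under $\pi_a^*$, $\max_mh_m(s)\le CM(1+\delta+Z)$.
\end{lemma}
\begin{proof}
Some source $m$ is selected twice in these slots. At its second selection, $h_m\le M+Z$. Let $o$ be an oldest source at that time. By Proposition~\ref{p.stake},
\begin{align*}
S_m&\le\sum_{l\le h_m}(G(l)+C\delta)+C\delta M,\\
S_o&\ge\sum_{l\le h_m}(G(l)-C\delta)+\mu^*(h_o-h_m)-MZ-C\delta M .
\end{align*}
Since $S_o\le S_m$ and $\delta\le M$, we get $h_o\le CM(1+\delta+Z)$. The largest age grows by at most $M$ until slot $s$.
\end{proof}

In the epochs of Lemma~\ref{l.run}, the channel policy has not yet read any emptiness bit. So the channel states determine which slots are cheap, and conditioning on them leaves the law of the arrivals unchanged. Let $Z$ be the largest staleness in slots $t-J,\dots,t$. Then $\PP(Z\ge k)\le M(J+1)e^{-k\Lambda}$. Put
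\[
\xi=C_1M(\delta+Z)(1+\delta+Z)
\]
for a large constant $C_1$. By \eqref{eq.scales} and \eqref{eq.tail}, $\EE\xi=o(M^2)$.

An oldest source has $Y_o\ge H-MZ$, and $Y_m\le H$ for all $m$. Hence Lemma~\ref{l.age} and Proposition~\ref{p.stake} give, for $t-J+M\le s\le t$,
\begin{equation}\label{eq.near}
S(s)\le H(s)+\xi,\qquad Y_{m(s)}(s)\ge H(s)-\xi .
\end{equation}
Let $\Psi(s)$ be $\Phi(s)$ minus the value of $\Phi$ at the ages $1,\dots,M$. By \eqref{eq.G}, $0\le\Psi\le M(H-K)$. By \eqref{eq.Phi} and \eqref{eq.near}, on the same range of $s$,
\begin{equation}\label{eq.Psi}
\Psi(s+1)\le\Psi(s)-(H(s)-K)+\xi ,
\end{equation}
where $\Psi(t+1)$ denotes the value that a success in slot $t$ would produce. In particular, $\Psi(s+1)\le(1-1/M)\Psi(s)+\xi$. At the start of the range, $\Psi\le CM^3(1+\delta+Z)$. Since $J\ge M\log^2L$ and $\delta\ge1/L$, it follows that $\Psi(s)\le CM\xi$ for $t-M\le s\le t$.

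Now sum \eqref{eq.Psi} over $s=t-k+1,\dots,t$, where $1\le k\le M$. Since $H$ grows by at most $M$ per slot,
\[
H(t)-K\le CM\xi/k+M(k-1).
\]
Taking $k=\min\{M,\lceil\sqrt\xi\rceil\}$ gives $S(t)\le K+C(M\sqrt\xi+\xi)$. The mean of the right side is $K+o(K)$. \qed

\section{Proof of Lemma~\ref{l.supply}}\label{a.supply}

We prescribe channel states and arrivals that force $\pi_a^*$ into the desired state.

\emph{The target.} If $w(y)>(1-\varepsilon)K$, put $a_j=0$ for $j=1,\dots,M$. Otherwise put $a_j=\#\{i<j:W(i,j)>w(y)\}$. In the latter case $W(a_j,j)\le w(y)$, because $W(i,j)$ decreases in $i$. In both cases,
\[
W(a_j,j)\le w(y)+\varepsilon K,\qquad \Lambda\sum_ja_j\le\min\{y,L\}.
\]
If $y>L$, then $a_j=j$. It suffices to reach, in slot $t$, the ages $1,\dots,M$ with the source of age $j$ having staleness at least $a_j$. That source then has $Y\le W(a_j,j)$, and its queue is empty if $a_j=j$.

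\emph{Stage 1.} Require all channels to be ON in the first $J+M$ slots of the block. Require an arrival at every source in the first slot, and no silent run longer than $3\delta$ within the first $J$ slots. The last condition fails with probability at most $MJL^{-3}$. So these requirements have probability at least $e^{-CJ}$.

By Lemma~\ref{l.age}, all ages are at most $CM\log L$ from the $J$-th slot to the end of the block. This has two consequences. First, by Proposition~\ref{p.stake} and \eqref{eq.scales}, in the remaining slots
\begin{equation}\label{eq.err}
|S_m-Y_m|\le C\delta M\log L=o(\varepsilon^2M^2).
\end{equation}
Second, since $J$ exceeds these ages, the last delivered packet of every source was generated within the block. It was delivered at most $3\delta$ slots after its generation. Deliveries occur in distinct slots, so
\begin{equation}\label{eq.spacing}
\text{any $r+1$ ages span a range of at least $r-3\delta$.}
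\end{equation}
This remains true as long as further deliveries are of fresh packets, that is, packets of staleness zero.

\emph{Stage 2.} This stage consists of slots $t-M,\dots,t$. For each $j$, \emph{silence} the source served in slot $t-j$ during slots $t-a_j+1,\dots,t$, by requiring that it have no arrival there. Since $a_j\le j$, these slots come after its service. Let $k=\min\{M,\lceil\varepsilon M+3\delta\rceil\}$. In each of the slots $t-M,\dots,t-1$, require an arrival at each of the $k$ oldest sources that is not currently silenced, breaking ties by index. The requirements for each slot are determined by the past. Together they have probability at least $\lambda^{kM}e^{-\Lambda\sum_ja_j}$. Since $J+kM\le CL^{7/8}$, the total probability is as claimed.

\emph{The policy is forced.} We show by induction that in each of the slots $t-M,\dots,t-1$, the policy $\pi_a^*$ serves an oldest source with a fresh packet. By the induction hypothesis, the oldest sources have not yet been served in Stage 2, so they are not silenced. Hence one of them, $o$, has a fresh packet, and $Y_o=H$. Among sources with fresh packets, a strictly older one has a strictly larger $S_m$, by symmetry and by copying decisions. It remains to exclude a source $m$ without a fresh packet. There are two cases.

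Suppose that $m$ is not among the $k$ oldest. Then $k<M$, and \eqref{eq.spacing} gives
\begin{align*}
Y_o-Y_m&\ge\sum_{l>h_m}G(l)=\sum_{m'}(h_{m'}-h_m)^+\\
&\ge\sum_{r=1}^k(r-3\delta)^+\ge\frac{\varepsilon^2M^2}2 .
\end{align*}

Suppose instead that $m$ is silenced, having been served in slot $t-j$. Then $a_j>0$, so $W(a_j,j)\le(1-\varepsilon)K$. Also $h_m-z_m\le j-a_j$, so the sum $Y_m$ omits at least $r=M-(j-a_j)$ of the levels $1,\dots,M$. By \eqref{eq.G}, $Y_o-Y_m\ge r^2/2$. Moreover $rM\ge K-W(a_j,j)\ge\varepsilon K$, so $Y_o-Y_m\ge\varepsilon^2M^2/8$.

In both cases \eqref{eq.err} gives $S_m<S_o$, which completes the induction. Every source is therefore served exactly once in slots $t-M,\dots,t-1$, with a fresh packet. In slot $t$, the source served in slot $t-j$ has age $j$ and staleness at least $a_j$, as required. \qed

\end{document}
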